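\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\title[Distributed Dykstra: local rates]{A maximum principle and sharp local rates for the distributed Dykstra's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68W15, 90C25, 65K05, 05C81}
\keywords{Distributed optimization, Dykstra's algorithm, maximum principle, random walk}

\begin{abstract}
We ask what the distributed Dykstra's algorithm guarantees to a single agent in a large network. We prove a maximum principle for time averages, show that it fails for individual iterates, and find the worst-case mean square disagreement of any two agents on any graph of bounded degree, up to constant factors.
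\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Each vertex $i$, or agent, of a finite connected graph $G=(V,E)$ with $|V|\geq2$ holds a point $\bar x_i\in\R^m$ and a closed convex set $C_i\subset\R^m$. We suppose that $C:=\cap_{i\in V}C_i$ is nonempty. By exchanging messages along the edges, the agents try to solve
\begin{equation}\label{eq:problem}
\min_{x\in C}\ \sum_{i\in V}\tfrac12\|x-\bar x_i\|^2 .
\end{equation}
The minimizer $x^*$ is the projection onto $C$ of the mean $\bar x$ of the points $\bar x_i$.

\subsection{A review of convergence rates}

Dykstra's algorithm \cite{Dyk83,BD86} is block coordinate minimization on a dual problem \cite{GM89}. Pang \cite{Pan18a} obtained a distributed version by adding a dual block for each edge. He proved an $O(1/n)$ rate for the dual value when the dual iterates are bounded \cite{Pan18b}, and a linear rate under an intersection property and regularity conditions on the sets \cite{Pan18c}. For the centralized algorithm, Wang and Pong \cite{WP24} later proved linear convergence for $C^2$-cone reducible sets under a relative interior condition and a genericity condition.

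These results concern one fixed problem, and do not describe what happens as the network grows. In fact, \cite[Assumption 2.2(3),(4)]{Pan18c} requires every system of optimal multipliers to be nonzero at every vertex. By Carath\'eodory's theorem, this forces $|V|\leq m$. Moreover, the proofs control a single agent through the duality gap, which is a sum over the whole network. If $c\in C$ and all the $\bar x_i$ are within distance $R$ of $c$, the decrease of that sum only keeps an agent within distance $\sqrt{|V|}\,R$ of $c$.

\subsection{Local guarantees for averaged consensus}

When every $C_i$ is $\R^m$, the algorithm is averaged consensus, and \cite{Pan18c} proposes it as a replacement for that subroutine in constrained problems. Averaged consensus has local guarantees. It obeys a maximum principle: no agent leaves a ball that contains the data. The worst-case disagreement of two agents is given by the total variation distance between random walks started at them. For local estimates that do not depend on $|V|$, see \cite{AL12,BBG20,EPP25}.

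The projected consensus algorithm of \cite{NOP10} inherits the maximum principle for balls centered in $C$, but it only finds a feasible point. Dykstra's algorithm finds $x^*$ because each agent stores a correction and adds it back later. These corrections can grow to size $|V|R$. This leads to our question: \emph{what is a single agent, or a single pair of agents, guaranteed regardless of the size of the network?}

\subsection{Contributions of this paper}

We consider schedules that repeat the same sweep. Only item (3) uses a constraint qualification.
\begin{enumerate}
\item If each vertex is updated once per sweep, then every agent satisfies $\frac1T\sum_{n\leq T}\|x_i^n-c\|^2\leq R^2$ for every $T$, where $x_i^n$ is its estimate in sweep $n$ (Theorem \ref{thm:max}).
\item With pairwise averaging, the worst-case mean square disagreement of agents $a$ and $b$ over $T$ sweeps has order $R^2p_T(a,b)$. Here $p_T(a,b)$ is the probability that a random walk fails to go from $a$ to $b$ and back within an exponential time of mean $T$ (Theorem \ref{thm:main}). The constants depend only on the number of steps in a sweep. So the mixing of random walks, which governs averaged consensus, is replaced by hitting.
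\item The time scale for approaching $x^*$ is the largest commute time of $G$. This gives the dependence on the graph of both the sublinear and the linear rate (Theorem \ref{thm:global}).
\item The time average is necessary: the bound $\sqrt T R$ that (1) gives for a single iterate is sharp up to a constant (Theorem \ref{thm:peak}). If a vertex may be updated twice per sweep, an agent can reach distance $|V|^{1/2-\epsilon}R$ in $O(\log|V|)$ sweeps (Theorem \ref{thm:twice}).
\end{enumerate}
We know of no earlier bound like (2), even for projected consensus.

Several of our tools come from elsewhere. Proposition \ref{prop:step} is a local form of the descent inequality of \cite{BD86,GM89}, and we use it as passivity is used in network control \cite{Arc07}. The contrast between (1) and (4) resembles that between $L^2$ and $L^\infty$ string stability \cite{PWN14}. Testing against a Green function is standard in potential theory. Slow rotation at small cost appears in \cite{MW66} and, for projections, in \cite{KP17}. The lower bound in (3) uses a stubborn agent, as in \cite{GS14}.

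\subsection{Notation}

We write $P_D$, $N_D$ and $\delta_D^*$ for the projection, normal cone and support function of a closed convex set $D$. We write $i\sim j$ for adjacent vertices, $\mathbf 1_i$ for the indicator vector of $i$, and $e(\theta):=(\cos\theta,\sin\theta)$. Throughout, $c$ is any point of $C$, and
\[
R:=\sup_{i\in V}\|\bar x_i-c\|,\qquad \sigma_i(z):=\delta^*_{C_i}(z)-\langle z,c\rangle\geq0 .
\]

\section{Preliminaries}

Orient the edges arbitrarily. There is a dual variable $z_\alpha\in\R^m$ for each $\alpha\in V\cup E$. The primal estimates and the dual function are
\[
x_i:=\bar x_i-z_i-\sum_{e\text{ leaves }i}z_e+\sum_{e\text{ enters }i}z_e,
\qquad
F(z):=\sum_{i\in V}\Big[\tfrac12\|x_i\|^2+\delta_{C_i}^*(z_i)\Big].
\]
The following is \cite[Algorithm 2.4]{Pan18c}, started at zero and with the same blocks in every sweep.

\begin{alg}\label{alg}
(Distributed Dykstra's algorithm) Fix blocks $S_1,\dots,S_{\bar w}$ whose union is $V\cup E$.

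01\quad Start from $z=0$, so that $x_i^{1,0}=\bar x_i$.

02\quad For each sweep $n=1,2,\dots$ and each step $w=1,\dots,\bar w$

03\qquad Minimize $F$ over $\{z_\alpha\}_{\alpha\in S_w}$, keeping the other variables fixed.

04\qquad Call the result $(x^{n,w},z^{n,w})$. If $w=\bar w$, also call it $(x^{n+1,0},z^{n+1,0})$.
\end{alg}

As in \cite{Pan18c}, the minimum in line 03 is assumed to be attained. This is automatic if $S_w\subset V$, if $S_w\subset E$, or if the sets are polyhedral. We call the connected components of $(V,S\cap E)$ the \emph{clusters} of a block $S$.

\begin{prop}\label{prop:step}
(One step) A step with block $S$ from $(x,z)$ to $(x^+,z^+)$ is characterized as follows. For each cluster $U$, all $x_j^+$ with $j\in U$ equal one point $\xi$, and
\begin{equation}\label{eq:kkt}
z_i^+\in N_{C_i}(\xi)\ \text{ for }i\in U\cap S,\qquad
\sum_{j\in U}(x_j-\xi)=\sum_{i\in U\cap S}(z_i^+-z_i).
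\end{equation}
Moreover,
\begin{equation}\label{eq:step}
|U|\,\|\xi-c\|^2+2\sum_{i\in U\cap S}\big[\sigma_i(z_i^+)-\sigma_i(z_i)\big]\leq\sum_{j\in U}\|x_j-c\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Optimality in an edge variable says that the two endpoints agree. Optimality in $z_i$ says that $z_i^+\in N_{C_i}(x_i^+)$. The edge variables in $S$ can redistribute the vectors $x_j+z_j$ within $U$ in exactly those ways that preserve their sum. This proves the first part. Next,
\[
\sum_{j\in U}\|x_j-c\|^2-|U|\,\|\xi-c\|^2\geq2\sum_{j\in U}\langle x_j-\xi,\xi-c\rangle
\overset{\eqref{eq:kkt}}{=}2\sum_{i\in U\cap S}\langle z_i^+-z_i,\xi-c\rangle .
\]
Here $\langle z_i^+,\xi-c\rangle=\sigma_i(z_i^+)$, and $\langle z_i,\xi-c\rangle\leq\sigma_i(z_i)$ because $\xi\in C_i$.
\end{proof}

Thus a block of edges averages $x$ over each cluster, and a block of vertices sets $x_i^+=P_{C_i}(x_i+z_i)$ and $z_i^+=x_i+z_i-x_i^+$. Adding \eqref{eq:step} over the clusters shows that the left side of
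\begin{equation}\label{eq:total}
\sum_{i\in V}\Big[\|x_i^{n,w}-c\|^2+2\sigma_i(z_i^{n,w})\Big]\leq|V|R^2
\end{equation}
never increases, which proves \eqref{eq:total}.

\begin{assumption}\label{assu}
We use two conditions on the blocks. The second implies the first.
\begin{enumerate}
\item (One update per sweep) Each vertex lies in exactly one block.
\item (Pairwise averaging) $S_1=V$, and $S_2,\dots,S_{\bar w}$ are matchings of $G$.
\end{enumerate}
\end{assumption}

By Vizing's theorem, a graph of maximum degree $d$ has a schedule as in (2) with $\bar w\leq d+2$. Under (2), we write $\ell:=\bar w-1$ and $x_i^n:=x_i^{n,1}\in C_i$. Let $A_w$ be the matrix that averages along the matching $S_{w+1}$. It is doubly stochastic and is an orthogonal projection. With $W:=A_\ell\cdots A_1$, we have $x^{n+1,0}=Wx^n$. Note that $W$ need not be symmetric.

For a function $f$ from $V$ to a Hilbert space and $\lambda>0$, let
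\[
\cE(f):=\sum_{\{i,j\}\in E}\|f_i-f_j\|^2,\qquad \cE_\lambda(f):=\cE(f)+\lambda\sum_{i\in V}\|f_i\|^2 .
\]

\begin{lem}\label{lem:W}
(Estimates for $W$) Suppose Assumption \ref{assu}(2) holds. For $f$ with values in a Hilbert space,
\begin{equation}\label{eq:var}
\|(Wf)_i\|^2\leq\sum_jW_{ij}\|f_j\|^2-4^{-\ell}\sum_{j\sim i}\|f_i-f_j\|^2 .
\end{equation}
For $f,h\in\R^V$,
\begin{gather}
2^{-\ell}\cE(f)\leq\langle f,(I-W)f\rangle=\tfrac12\sum_{i,j}W_{ij}(f_i-f_j)^2\leq\tfrac12\ell^2\cE(f),\label{eq:form}\\
\langle f,(I-W)h\rangle^2\leq\tfrac\ell2\cE(f)\big(\|h\|^2-\|Wh\|^2\big)\leq\ell\,\cE(f)\langle h,(I-W)h\rangle.\label{eq:sector}
\end{gather}
The same estimates hold for $W^\top$.
\end{lem}

\begin{proof}
The diagonal entries of each $A_w$, and its other nonzero entries, are at least $\frac12$. Every edge lies in some matching, so $W_{ij}\geq2^{-\ell}$ if $j=i$ or $j\sim i$. This gives the first inequality in \eqref{eq:form}. It also gives \eqref{eq:var}, since
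\[
\sum_jW_{ij}\|f_j\|^2-\|(Wf)_i\|^2=\sum_{\{j,k\}}W_{ij}W_{ik}\|f_j-f_k\|^2 .
\]
For the last inequality in \eqref{eq:form}, expand $W_{ij}$ as a sum over paths of $\ell$ steps, and apply Cauchy--Schwarz along each path. Double stochasticity gives
\[
\sum_{i,j}W_{ij}(f_i-f_j)^2\leq\ell\sum_{w=1}^\ell\sum_{i,j}(A_w)_{ij}(f_i-f_j)^2\leq\ell^2\cE(f).
\]
For \eqref{eq:sector}, let $h^0=h$ and $h^w=A_wh^{w-1}$. Then
\[
\langle f,(I-W)h\rangle=\sum_{w=1}^\ell\langle(I-A_w)f,h^{w-1}-h^w\rangle .
\]
Apply Cauchy--Schwarz, using $\|(I-A_w)f\|^2\leq\frac12\cE(f)$ and
\[
\sum_w\|h^{w-1}-h^w\|^2=\|h\|^2-\|Wh\|^2\leq2\langle h,(I-W)h\rangle.
\]
Finally, $W^\top$ comes from the same matchings in reverse order.
\end{proof}

We now define the quantity in our main result. Fix distinct $a,b\in V$ and an integer $T\geq1$. Let $\lambda:=1/T$, let $L$ be the Laplacian of $G$, and put
\[
\cG:=(\lambda I+L)^{-1},\qquad p_T(a,b):=1-\frac{\cG_{ab}^2}{\cG_{aa}\cG_{bb}}\in(0,1].
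\]
Consider the continuous-time random walk that crosses each edge at rate $1$. Let $\tau_b$ be its hitting time of $b$, and let $\tau_{ab}$ be the time it takes to go from $a$ to $b$ and back. The strong Markov property gives $\cG_{ab}=\mathbb E_a[e^{-\lambda\tau_b}]\cG_{bb}$, and so
\begin{equation}\label{eq:prob}
p_T(a,b)=1-\mathbb E\big[e^{-\tau_{ab}/T}\big].
\end{equation}
The effective resistance is defined by $1/\Res(a,b)=\min\{\cE(f):f_a=0,\ f_b=1\}$. For this walk, the commute time identity (see \cite[Chapter 2]{LP16}) reads $\mathbb E\tau_{ab}=|V|\Res(a,b)$.

By Cauchy--Schwarz, $\|\sum_iv_if_i\|^2\leq\langle v,\cG v\rangle\cE_\lambda(f)$ for all $v\in\R^V$. Taking $v=\mathbf 1_b$, and then $v=\mathbf 1_b-(\cG_{ab}/\cG_{aa})\mathbf 1_a$, gives
\begin{align}
\|f_b\|^2&\leq\cG_{bb}\,\cE_\lambda(f),\label{eq:cs1}\\
\|f_b\|^2&\leq p_T(a,b)\,\cG_{bb}\,\cE_\lambda(f)\quad\text{if }f_a=0.\label{eq:cs2}
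\end{align}
For the second $v$, the function $f=\cG v$ has $f_a=0$ and $f_b>0$, and gives equality in \eqref{eq:cs2}.

\begin{lem}\label{lem:g}
(The Green function of $W$) Suppose Assumption \ref{assu}(2) holds. Let $B:=(1+\lambda)I-W$ and $g_j:=\sum_{s\geq0}(1+\lambda)^{-s-1}(W^s)_{bj}$. Then $B^\top g=\mathbf 1_b$, $\sum_jg_j=1/\lambda$, and
\begin{equation}\label{eq:g}
0\leq g_j\leq g_b,\qquad\cE_\lambda(g)\leq2^\ell g_b,\qquad\ell^{-1}\cG_{bb}\leq g_b\leq2^\ell\cG_{bb}.
\end{equation}
\end{lem}

\begin{proof}
The two identities follow from the series. If $j\neq b$, then $(1+\lambda)g_j=\sum_ig_iW_{ij}\leq\max g$, so the maximum is attained at $b$. Next,
\[
g_b=\langle g,B^\top g\rangle=\lambda\|g\|^2+\langle g,(I-W)g\rangle
\overset{\eqref{eq:form}}{\geq}2^{-\ell}\cE_\lambda(g)\overset{\eqref{eq:cs1}}{\geq}2^{-\ell}g_b^2/\cG_{bb}.
\]
Lastly, let $u=\cG\mathbf 1_b$, so that $\cE_\lambda(u)=u_b=\cG_{bb}$. Then
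\[
\cG_{bb}=\lambda\langle u,g\rangle+\langle u,(I-W^\top)g\rangle
\overset{\eqref{eq:sector}}{\leq}\sqrt{\ell\,\cE_\lambda(u)\langle g,B^\top g\rangle}=\sqrt{\ell\,\cG_{bb}\,g_b}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

We first prove the maximum principle, and then use it to compare two agents.

\begin{thm}\label{thm:max}
(Maximum principle in the mean) Suppose Assumption \ref{assu}(1) holds. For all $i\in V$, $w\in\{0,\dots,\bar w\}$ and $T\geq1$,
\[
\frac1T\sum_{n=1}^T\|x_i^{n,w}-c\|^2\leq R^2 .
\]
In particular, the running average of each agent stays within distance $R$ of $c$, and $\|x_i^{T,w}-c\|\leq\sqrt T R$.
\end{thm}

\begin{proof}
Fix $w\geq1$, and let $U$ be the cluster of $S_w$ containing $i$. Add \eqref{eq:step} over the sweeps $n=1,\dots,T$. For $j\in U\cap S_w$, the variable $z_j$ changes only at step $w$. Its terms therefore telescope to $\sigma_j(z_j^{T,w})-\sigma_j(0)\geq0$, and
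\begin{equation}\label{eq:passive}
\sum_{n=1}^T\|x_i^{n,w}-c\|^2\leq\frac1{|U|}\sum_{j\in U}\sum_{n=1}^T\|x_j^{n,w-1}-c\|^2 .
\end{equation}
So $M(T,w):=\sup_i\sum_{n\leq T}\|x_i^{n,w}-c\|^2$ is nonincreasing in $w$. Since $x^{n+1,0}=x^{n,\bar w}$, we get $M(T,0)\leq R^2+M(T-1,\bar w)\leq R^2+M(T-1,0)$. Hence $M(T,w)\leq TR^2$.
\end{proof}

\begin{thm}\label{thm:main}
(Sharp local rate) Suppose Assumption \ref{assu}(2) holds. Let $a,b\in V$ be distinct, and let $T\geq1$.
\begin{enumerate}
\item For all closed convex sets with $C\neq\emptyset$ and all data,
\[
\frac1T\sum_{n=1}^T\|x_a^n-x_b^n\|^2\leq17\,\ell\,4^\ell\,p_T(a,b)\,R^2 .
\]
\item There are lines $C_i\subset\R^2$ with $C=\{0\}$ such that, if all $\bar x_i$ equal $(1,0)$, then
\[
\|x_a^n-x_b^n\|^2\geq d(x_b^n,C_a)^2\geq\frac{p_T(a,b)\,R^2}{17\,\ell^2\,2^\ell}\quad\text{for all }n\leq T.
\]
\end{enumerate}
\end{thm}

Since $x_a^n\in C_a$, part (1) also bounds how much agent $b$ violates the constraint of agent $a$. In both proofs we write $p=p_T(a,b)$, and take $g$ and $B$ from Lemma \ref{lem:g}.

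\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Let $\omega_n:=\lambda(1+\lambda)^{-n}$, so that $\sum_{n\geq1}\omega_n=1$. Regard the whole trajectory $X_i:=(x_i^n-c)_{n\geq1}$ as a point of the Hilbert space with squared norm $\sum_n\omega_n\|v^n\|^2$. Let $\phi_i:=\|X_i\|^2$.

\textbf{Step 1:} An energy bound near $b$.

The sequence $\omega$ decreases to zero, so it is a nonnegative combination of indicators of the sets $\{1,\dots,T'\}$, $T'\geq1$. Theorem \ref{thm:max} therefore gives $\phi_i\leq R^2$. In the same way, \eqref{eq:passive} with $w=1$ and $U=\{i\}$ gives
\[
\phi_i\leq\sum_{n\geq1}\omega_n\|x_i^{n,0}-c\|^2=\frac{\lambda\|\bar x_i-c\|^2+\|(WX)_i\|^2}{1+\lambda}.
\]
By \eqref{eq:var}, it follows that
\[
(B\phi)_i+4^{-\ell}\sum_{j\sim i}\|X_i-X_j\|^2\leq\lambda R^2 .
\]
Multiply by $g_i$ and add over $i$. Since $\langle g,B\phi\rangle=\phi_b\geq0$ and $\sum_ig_i=1/\lambda$, we get
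\begin{equation}\label{eq:energy}
\sum_{\{i,j\}\in E}(g_i+g_j)\|X_i-X_j\|^2\leq4^\ell R^2 .
\end{equation}

\textbf{Step 2:} Using $g$ as a cutoff.

Let $\gamma:=g/g_b$, which takes values in $[0,1]$, and let $f_i:=\gamma_i(X_i-X_a)$. Then $f_a=0$, $f_b=X_b-X_a$, and
\[
f_i-f_j=\gamma_i(X_i-X_j)+(\gamma_i-\gamma_j)(X_j-X_a).
\]
Since $\|X_j-X_a\|\leq2R$ and $\gamma_i^2\leq\gamma_i+\gamma_j$,
\begin{align*}
\cE_\lambda(f)&\leq2\sum_{\{i,j\}\in E}(\gamma_i+\gamma_j)\|X_i-X_j\|^2+8R^2\cE_\lambda(\gamma)\\
&\overset{\eqref{eq:energy},\eqref{eq:g}}{\leq}\frac{(2\cdot4^\ell+8\cdot2^\ell)R^2}{g_b}
\overset{\eqref{eq:g}}{\leq}\frac{6\,\ell\,4^\ell R^2}{\cG_{bb}} .
\end{align*}
By \eqref{eq:cs2}, $\|X_b-X_a\|^2\leq6\,\ell\,4^\ell pR^2$. The result follows because $\omega_n\geq1/(eT)$ for $n\leq T$ and $6e<17$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Take the real function giving equality in \eqref{eq:cs2}, scale it so that $f_b=1$, and truncate it to $[0,1]$. Truncation does not increase $\cE_\lambda$, so $\cE(f)\leq1/(p\,\cG_{bb})$. Define $\theta>0$ and the sets by
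\[
\theta^2:=\frac p{4\ell^22^\ell}\leq\frac18,\qquad C_i:=\R\,e(\theta f_i).
\]
Then $C=\{0\}$ and $R=1$. Each $z_i$ is orthogonal to $C_i$, so $x_i^n=P_{C_i}(x_i^{n,0})=r_i^ne(\theta f_i)$, where
\[
r_i^1=\cos(\theta f_i),\qquad r_i^{n+1}=\sum_jW_{ij}\cos\big(\theta(f_i-f_j)\big)r_j^n .
\]
All $r_i^n$ lie in $[0,1]$. Put $\psi_i:=\sum_jW_{ij}(f_i-f_j)^2$. Componentwise, we have $1-r^1\leq\theta^2/2$ and $1-r^{n+1}\leq W(1-r^n)+\theta^2\psi/2$. Hence for $n\leq T$,
\begin{align*}
1-r_b^n&\leq\frac{\theta^2}2\Big(1+\sum_{s=0}^{T-1}(W^s\psi)_b\Big)\leq\frac{\theta^2}2\big(1+e\langle g,\psi\rangle\big)\\
&\overset{\eqref{eq:g},\eqref{eq:form}}{\leq}\frac{\theta^2}2\Big(1+\frac{e\,2^\ell\ell^2}p\Big)\leq\frac12 .
\end{align*}
So $d(x_b^n,C_a)^2=(r_b^n\sin\theta)^2\geq\frac14\theta^2(1-\theta^2/3)\geq\frac4{17}\theta^2$, as needed.
\end{proof}

\begin{rem}\label{rem:ext}
(Two extensions) Under Assumption \ref{assu}(2), the projections and averages also make sense on an infinite connected graph with $R<\infty$. The proofs of Theorems \ref{thm:max} and \ref{thm:main} apply there with $\ell^2(V)$ in place of $\R^V$: the degrees are at most $\ell$, $\phi$ is bounded, and $g$ is summable and so attains its maximum.

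Theorem \ref{thm:main} also holds for projected consensus, $x_i^{n+1}=P_{C_i}((Wx^n)_i)$. In that case \eqref{eq:passive} holds term by term, and the two algorithms coincide for lines through $0$.
\end{rem}

Let $D_T(a,b)$ be the supremum of $\frac1T\sum_{n\leq T}\|x_a^n-x_b^n\|^2$ over all sets and data with $R\leq1$, in a fixed dimension $m\geq2$. Theorem \ref{thm:main} says that $D_T(a,b)\asymp p_T(a,b)$, where $\asymp$ hides constants depending only on $\ell$.

\begin{cor}
(Examples) Suppose Assumption \ref{assu}(2) holds.
\begin{enumerate}
\item If $G$ is the torus $(\mathbb Z/k\mathbb Z)^d$ and $a\sim b$, then
\[
\frac1{D_T(a,b)}\asymp\frac T{|V|}+\begin{cases}\sqrt T&\text{if }d=1,\\ \log(2T)&\text{if }d=2,\\1&\text{if }d\geq3.\end{cases}
\]
\item If $G$ is infinite, then $D_T(a,b)\to0$ if and only if $G$ is recurrent.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:cs2}, $1/(p_T(a,b)\cG_{bb})=\min\{\cE_\lambda(f):f_a=0,\ f_b=1\}$. For $a\sim b$, this lies between $1$ and $\cE_\lambda(\mathbf 1_b)\leq\ell+1$. So $1/D_T(a,b)\asymp\cG_{bb}=\int_0^\infty e^{-t/T}(e^{-tL})_{bb}\,dt$. Part (1) follows from the standard estimate $(e^{-tL})_{bb}\asymp(1+t)^{-d/2}+1/|V|$ on the torus.

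For (2), equation \eqref{eq:prob} gives $p_T(a,b)\to\mathbb P(\tau_{ab}=\infty)$. This limit is zero exactly when the walk is recurrent.
\end{proof}

\section{Distance to the minimizer}

In this section, $G$ is finite and Assumption \ref{assu}(2) holds. Let $H:=|V|\max_{a,b}\Res(a,b)$ be the largest commute time. With $z_i^n:=z_i^{n,1}$, the duality gap per agent is
\[
\Delta_n:=\frac1{|V|}\sum_{i\in V}\Big[\tfrac12\|x_i^n-x^*\|^2+\langle z_i^n,x_i^n-x^*\rangle\Big].
\]
All its terms are nonnegative. The duality gap of the centralized problem, which does not involve the edges, is
\[
\Phi(\zeta):=\tfrac12\Big\|\bar x-\sum_i\zeta_i-x^*\Big\|^2+\sum_i\big[\delta^*_{C_i}(\zeta_i)-\langle\zeta_i,x^*\rangle\big].
\]
Let $Z:=\{\zeta:\Phi(\zeta)=0\}$, and let $d_1$ be the distance in the norm $\sum_i\|\zeta_i\|$. The quadratic growth assumed in part (2) below is the property behind the linear rate in \cite{WP24}.

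\begin{thm}\label{thm:global}
(Dependence of the rates on the graph)
\begin{enumerate}
\item If $C$ contains the ball with center $c$ and radius $\rho\in(0,R]$, then
\[
\Delta_n\leq4^{\ell+1}\frac{R^4}{\rho^2}\cdot\frac Hn .
\]
\item If $Z\neq\emptyset$, $\mu>0$, and $\Phi(\zeta)\geq\mu\,d_1(\zeta,Z)^2$ whenever $\Phi(\zeta)\leq\Delta_1$, then
\[
\Delta_{n+1}\leq\Big(1-\frac{2\mu}{4^\ell(2+\mu)H}\Big)\Delta_n .
\]
\item In all cases, $\frac1T\sum_{n=T}^{2T-1}\max_i\|x_i^n-x^*\|^2\leq(4+2\cdot4^\ell H/T)\Delta_T$.
\item For every graph and schedule, there is a problem with $m=1$, $\rho=1$, $R=2$ and $\mu=\frac12$ such that $\frac1{|V|}\sum_i|x_i^n-x^*|^2\geq\frac1{16}$ for all $n\leq H/(8\ell)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $n$, and drop it from $x_i^n$ and $z_i^n$. Let $u$ be the mean of the $x_i$, let $\delta:=\max_i\|x_i-u\|$, and let $\zeta_i:=z_i/|V|$. Then $\sum_i\zeta_i=\bar x-u$, so
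\begin{equation}\label{eq:split}
\Delta_n=\Phi(\zeta)+\frac1{2|V|}\sum_i\|x_i-u\|^2 .
\end{equation}
Apply \eqref{eq:var} to the averaging steps, and \eqref{eq:step} with center $x^*$ to the next projection step. Since $\delta\leq\max_{i,j}\|x_i-x_j\|$, we get
\begin{equation}\label{eq:decrease}
\Delta_n-\Delta_{n+1}\geq4^{-\ell}\cE(x)/|V|\geq4^{-\ell}\delta^2/H .
\end{equation}

\textbf{Part (1).} We have $\sigma_i(z)\geq\rho\|z\|$. So \eqref{eq:total} gives
\[
\sum_i\|\zeta_i\|\leq\frac{R^2}{2\rho},\qquad\|u-c\|\leq R,\qquad\frac1{|V|}\sum_i\|x_i-u\|^2\leq\min\{\delta^2,R^2\}\leq\delta R.
\]
For each $i$, the point $u':=(\rho u+\delta c)/(\rho+\delta)$ is a convex combination of $x_i$ and a point of the ball. So $u'\in C$, and
\[
\langle\bar x-x^*,u-x^*\rangle\leq\langle\bar x-x^*,u-u'\rangle\leq R\cdot\delta R/\rho .
\]
Therefore
\[
\Phi(\zeta)=\sum_i\langle\zeta_i,x_i-u\rangle+\langle\bar x-x^*,u-x^*\rangle-\tfrac12\|u-x^*\|^2\leq\frac{3\delta R^2}{2\rho},
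\]
and \eqref{eq:split} gives $\Delta_n\leq2\delta R^2/\rho$. With $A:=4^{\ell+1}HR^4/\rho^2$, inequality \eqref{eq:decrease} gives $0\leq\Delta_{n+1}\leq\Delta_n-\Delta_n^2/A$. Hence $\Delta_1\leq A$, and $1/\Delta_{n+1}\geq1/\Delta_n+1/A$ as long as $\Delta_{n+1}>0$. This proves $\Delta_n\leq A/n$.

\textbf{Part (2).} The vector $(x_i-u)_{i\in V}$ is a subgradient of $\Phi$ at $\zeta$, and $\Phi(\zeta)\leq\Delta_1$. So $\Phi(\zeta)\leq\delta\,d_1(\zeta,Z)\leq\delta\sqrt{\Phi(\zeta)/\mu}$. By \eqref{eq:split}, $\Delta_n\leq(\frac1\mu+\frac12)\delta^2$. Now use \eqref{eq:decrease}.

\textbf{Part (3).} We have $\max_i\|x_i-x^*\|^2\leq2\delta^2+2\|u-x^*\|^2\leq2\delta^2+4\Delta_n$. Use \eqref{eq:decrease} and add over $n$.

\textbf{Part (4).} Choose $f:V\to[0,1]$ that takes both values $0$ and $1$ and has $\cE(f)=|V|/H$. Replacing $f$ by $1-f$ if needed, assume $\sum_if_i\geq|V|/2$. Take $b$ with $f_b=0$. Let $C_b=(-\infty,0]$, let the other sets be $\R$, let all $\bar x_i=1$, and let $c=-1$. Then $x^*=0$, and $\Phi(\zeta)=\frac12(1-\zeta_b)^2$ on its domain, so the constants are as stated.

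The vector $x^{n+1}\geq0$ is $Wx^n$ with its entry at $b$ set to zero. Thus $\langle f,x^{n+1}\rangle=\langle f,Wx^n\rangle$ and $\sum_n(\|x^n\|^2-\|Wx^n\|^2)\leq|V|$. By \eqref{eq:sector} and Cauchy--Schwarz,
\[
\sum_ix_i^n\geq\langle f,x^n\rangle\geq\frac{|V|}2-\sqrt{\tfrac\ell2\cE(f)\,n|V|}=|V|\Big(\frac12-\sqrt{\frac{\ell n}{2H}}\Big)\geq\frac{|V|}4 .
\]
The mean square of the $x_i^n$ is therefore at least $\frac1{16}$.
\end{proof}

We always have $H\geq|V|/\ell$. So on an expander, a single constraint can delay convergence for order $|V|$ sweeps, although averaged consensus contracts by a constant factor in each sweep.

\section{The time average and Assumption \ref{assu}(1) cannot be lifted}

\subsection{Individual iterates}

\begin{thm}\label{thm:peak}
(No pointwise maximum principle) Consider problems in $\R^2$ with $x^*=0$ and $\|\bar x_i\|\leq1$, in which each $C_i$ is a halfplane, $\{0\}$ or $\R^2$, and schedules satisfying Assumption \ref{assu}(2).
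\begin{enumerate}
\item There is an absolute constant $c_0>0$ such that for each $T$, some such problem and schedule have $\max_{n\leq T}\max_i\|x_i^n\|\geq c_0\sqrt T$.
\item There is a fixed $\bar w$ for which $\sup_n\max_i\|x_i^n\|$ is unbounded over such problems and schedules.
\end{enumerate}
\end{thm}

In part (1), $\bar w$ grows with $T$. We do not determine the sharp growth in $T$ for fixed $\bar w$. The examples contain agents with $C_i=\{0\}$, so part (2) shows that Theorem \ref{thm:main}(1) also needs its time average.

We first study an idealized chain of agents. The \emph{filter} of a halfplane $D\ni0$ turns a signal $v^1,v^2,\dots$ into the signal $y^1,y^2,\dots$ given by
\[
y^t=P_D(v^t+z^{t-1}),\qquad z^t=z^{t-1}+v^t-y^t,\qquad z^0=0 .
\]
Filters can make two adjacent time intervals behave like elastically colliding balls, with lengths as masses and values as velocities. We then imitate the Galilean cannon, in which a heavy ball passes its energy along a row of lighter ones.

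Let $d_1\geq\dots\geq d_J$ be the lengths of consecutive intervals of integers $I_1,\dots,I_J$, starting at time $1$. For an integer $N\geq50$, put
\[
\chi:=\cos^N\frac\pi N\geq1-\frac{\pi^2}{2N}\geq0.9,\qquad r_j:=\frac{d_{j+1}}{d_j},\qquad h_j:=\prod_{i<j}\frac{1+\chi}{1+r_i}.
\]

\begin{lem}\label{lem:cannon}
(Compressing a pulse) Suppose all $r_j\geq\frac14$, and $h_j\geq0.9h_i$ whenever $i\leq j$. Start with the signal equal to $e(0)$ on $I_1$ and to $0$ afterwards. There are $Q=(J-1)N$ halfplanes $D_1,\dots,D_Q$ containing $0$ whose filters, applied in turn, produce a signal equal to $h_Je(0)$ on $I_J$. Each intermediate signal is constant on each $I_j$. Its values and the halfplanes depend only on $N$ and the $r_j$.
\end{lem}

\begin{proof}
Let $u_j:=h_j/(1+r_j)$. Suppose that after $(j-1)N$ filters, the signal equals $(1-\chi r_i)u_ie(0)$ on $I_i$ for $i<j$, equals $h_je(0)$ on $I_j$, and is zero afterwards. This holds for $j=1$. For $i<j$,
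\begin{equation}\label{eq:leftover}
(1-\chi r_i)u_i=\frac{1-\chi r_i}{1+\chi}h_{i+1}\leq0.45h_{i+1}\leq\frac{h_j}2\leq u_j .
\end{equation}
Let $\theta_s:=s\pi/N$ and $\nu_s:=(\sin\theta_s,-\cos\theta_s)$. For $s=1,\dots,N$, apply the filter of
\[
\{x:\langle\nu_s,x-u_je(0)\rangle\leq0\}.
\]
By \eqref{eq:leftover}, this halfplane contains $0$ and all values of the signal outside $I_j\cup I_{j+1}$.

Suppose that before filter $s$, the values on $I_j$ and $I_{j+1}$ are
\[
u_je(0)+Ad_{j+1}e(\theta_{s-1})\quad\text{and}\quad u_je(0)-Ad_je(\theta_{s-1})
\]
for some $A>0$. For $s=1$, this holds with $A=u_j/d_j$. The intervals before $I_j$ pass through unchanged, with $z=0$. Each time in $I_j$ adds $Ad_{j+1}\sin(\pi/N)\nu_s$ to $z$, and each time in $I_{j+1}$ subtracts $Ad_j\sin(\pi/N)\nu_s$. So $z$ stays a nonnegative multiple of $\nu_s$, and returns to zero exactly at the end of $I_{j+1}$. The later zeros pass through unchanged.

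On both $I_j$ and $I_{j+1}$, the output is the projection of the input onto the boundary line. This replaces $e(\theta_{s-1})$ by $e(\theta_s)$, and $A$ by $A\cos(\pi/N)$. After $N$ filters, the two values are $(1-\chi r_j)u_je(0)$ and $(1+\chi)u_je(0)=h_{j+1}e(0)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peak}]
Take lengths and halfplanes as in Lemma \ref{lem:cannon}, to be specified in Steps 3 and 4. Let $M:=d_1$, and let $\hat v_k$ be the signal after $k$ filters. Sums over $t$ run over $I_1\cup\dots\cup I_J$, which will have at most $3M$ elements.

\textbf{Step 1:} The network.

Let $K=2^\nu-1$ with $\nu\geq2$, and put
\[
\eta:=\frac K{K+1},\qquad\beta:=\eta(1-\eta),\qquad\alpha:=\frac{\eta^2}{1-\beta},\qquad q:=1-K^{-2}.
\]
The vertices are those of a complete $K$-ary tree. A \emph{family} consists of a parent and its $K$ children. Join each family by the edges of a $\nu$-dimensional cube. The $\nu$ coordinate matchings of the cube, applied in turn, average the family exactly. Families whose parents have depths of equal parity are disjoint. A sweep applies $S_1=V$, then averages the families with a parent of odd depth, and then averages those with a parent of even depth. So $\bar w=2\nu+1$.

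For $k\leq Q$, \emph{layer} $k$ is the set of vertices of depth $2(Q+1-k)$. We take the tree deep enough to contain layer $-3M-2$, so the leaves do not affect the values below. For $1\leq k\leq Q$, the vertices of layer $k$ get the halfplane $q\alpha^kD_k$. The vertices of odd depth at most $2Q+1$ get $\{0\}$. All others get $\R^2$. The data equal $e(0)$ on the layers with $-(2\eta-1)M<k\leq0$ and on their children, and are zero elsewhere.

All vertices of layer $k$ have the same value $X_k^n$ of $x_i^n$. Following the two averaging phases gives
\begin{equation}\label{eq:source}
X_k^{n+1}=\eta^2X_{k-1}^n+2\beta X_k^n+(1-\eta)^2X_{k+1}^n\qquad(k\leq0),
\end{equation}
where the last term is omitted for $k=0$. For $1\leq k\leq Q$, the parents and children of layer $k$ are reset to zero in each sweep, so
\begin{equation}\label{eq:stage}
X_k^{n+1}+Z_k^{n+1}-Z_k^n=\eta^2X_{k-1}^n+\beta X_k^n,\qquad Z_k^n\in N_{q\alpha^kD_k}(X_k^n).
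\end{equation}
Here $Z_k^n$ is the common dual variable on layer $k$, and $X_k^n=Z_k^n=0$ for $n\leq k$.

\textbf{Step 2:} Comparison with the filters.

For $0\leq k\leq Q$, let $v_k^t:=X_k^{t+k}/(q\alpha^k)$ and $\epsilon_k:=\sum_t\|v_k^t-\hat v_k^t\|$. With $\kappa:=\beta/(1-\beta)$, equation \eqref{eq:stage} becomes
\[
v_k^t+s^t-s^{t-1}=v_{k-1}^t,\qquad s^t\in\kappa v_k^t+N_{D_k}(v_k^t),\qquad s^0=0 .
\]
The signal $\hat v_k$ solves the same system, for some $\hat s$, with the right side replaced by $\hat v_{k-1}^t+\kappa(\hat v_k^t-\hat v_k^{t-1})$, where $\hat v_k^0:=0$.

Use coordinates along and normal to the boundary of $D_k$. In each coordinate, the relation between $v_k^t$ and $s^t$ is monotone. So $v_k^t-\hat v_k^t$ and $s^t-\hat s^t$ never have opposite signs in a coordinate. In the $1$-norm of these coordinates, this gives
\[
\|v_k^t-\hat v_k^t\|_1+\|s^t-\hat s^t\|_1\leq\|s^{t-1}-\hat s^{t-1}\|_1+\|v_{k-1}^t-\hat v_{k-1}^t\|_1+\kappa\|\hat v_k^t-\hat v_k^{t-1}\|_1 .
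\]
Adding over $t$, we get
\begin{equation}\label{eq:stable}
\epsilon_k\leq\sqrt2\Big(\epsilon_{k-1}+\kappa\sum_t\|\hat v_k^t-\hat v_k^{t-1}\|\Big).
\end{equation}

To estimate $\epsilon_0$, consider a walk on $\mathbb Z$ started at $0$, with steps $-1,0,1$ of probabilities $\eta^2,2\beta,(1-\eta)^2$. Its mean step is $-(2\eta-1)$, and it avoids $1$ forever with probability $q$. By \eqref{eq:source}, $X_0^t$ is $e(0)$ times the probability that after $t-1$ steps, the walk has not visited $1$ and lies in $(-(2\eta-1)M,0]$.

If $K\to\infty$ with $M$ fixed, the walk becomes deterministic, so $\epsilon_0\to0$. If $M\to\infty$ with $K$ fixed, the law of large numbers shows that $v_0^{\lceil\tau M\rceil}$ tends to $e(0)$ for $0<\tau<1$ and to $0$ for $\tau>1$. Bounded convergence then gives $\epsilon_0=o(M)$.

\textbf{Step 3:} Proof of (1).

Let $d_j=\lceil J^2/j^2\rceil$ and $N=50J$. Then $r_j\geq\frac14$, $\sum_jd_j\leq3J^2$ and $\chi^J\geq0.9$. Each factor in $h_j$ is at least $\chi$, so Lemma \ref{lem:cannon} applies.

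We have $1-r_j\leq1/d_j+2/j$, and the integers $d_j$ with $r_j<1$ are distinct. Hence $\sum_j(1-r_j)^2\leq(2+8)\pi^2/6<17$. Since $(1+r)^2/(4r)\leq1+(1-r)^2$ for $r\geq\frac14$,
\[
h_J\geq\chi^J\prod_{j<J}\frac2{1+r_j}\geq0.9\,e^{-17/2}\prod_{j<J}r_j^{-1/2}=0.9\,e^{-17/2}J .
\]
Let $K\to\infty$. Then $\kappa\to0$ and $q\alpha^Q\to1$, and \eqref{eq:stable} gives $\epsilon_Q\to0$. So for large $K$, we have $\|X_Q^n\|\geq h_J/2$ for some $n\leq3J^2+Q\leq53J^2$. Taking $J=\lfloor\sqrt{T/53}\rfloor$ proves (1) for large $T$. Since $\|X_0^1\|=1$, the remaining $T$ are covered by decreasing $c_0$.

\textbf{Step 4:} Proof of (2).

Let $N=50$, and fix $K$ with $\alpha^{50}\geq0.9$. This fixes $\bar w$. Given $J$, let $d_j=M/4^{j-1}$, where $M$ is a multiple of $4^{J-1}$. Then $h_{j+1}\geq1.5h_j$, so Lemma \ref{lem:cannon} applies.

Let $M\to\infty$. The sums on the right of \eqref{eq:stable} do not depend on $M$, so $\epsilon_Q=o(M)$. Since $I_J$ has length $M/4^{J-1}$, some $t\in I_J$ satisfies
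\[
\|X_Q^{t+Q}\|\geq q\alpha^Qh_J-o(1)\geq q\,(1.35)^{J-1}-o(1).
\]
As $J$ is arbitrary, this proves (2).
\end{proof}

\subsection{Two updates per sweep}

Our last example shows that without Assumption \ref{assu}(1), the exponent in the bound $\sqrt{|V|}\,R$ from \eqref{eq:total} is optimal, even for the root mean square over time. It uses blocks that contain both vertices and edges, as Algorithm \ref{alg} allows.

\begin{thm}\label{thm:twice}
(Exponential growth) For each $\epsilon\in(0,\frac12)$, there is an integer $K$ with the following property. For each $D\geq1$, there are a tree with degrees at most $K+1$ and $K^D\leq|V|\leq2K^D$, polyhedral sets in $\R^2$ containing $0$, data with $\|\bar x_i\|\leq1$, and four blocks with each vertex in at most two of them, such that
\[
\|x_i^{n,w}\|=(K/8)^{D/2}\geq|V|^{1/2-\epsilon}
\]
for some $i$ and $w$ at sweep $n=\lceil D/2\rceil$.
\end{thm}

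\begin{proof}
Choose $K$ with $K^{2\epsilon}\geq16$. Let $\varphi:=\arccos\sqrt{2/K}$ and $v_j:=(K/8)^{j/2}e(j\varphi)$.

Level $0$ consists of $K^D$ leaves, each with the set $\R^2$ and the data $v_0$. We call them the outputs of level $0$. For $1\leq j\leq D$, level $j$ consists of $K^{D-j}$ pairs of adjacent vertices $A,B$, with zero data and
\[
C_A=\{x:\langle v_{j-1},x\rangle\leq\tfrac12\|v_{j-1}\|^2\},\qquad C_B=\R v_j .
\]
Each $A$ is joined to its own $K$ outputs of level $j-1$. The vertices $B$ are the outputs of level $j$. The resulting tree has $K^D\leq|V|\leq2K^D$.

The first block of a pair consists of $A$ and its $K$ edges to level $j-1$. The second block consists of $A$, $B$ and the edge between them. Let $S_1$ and $S_2$ be the unions of the first and second blocks on the odd levels, and add the leaves to $S_1$. Define $S_3$ and $S_4$ in the same way from the even levels.

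A pair keeps $x=z=0$ until its first block meets nonzero outputs. Suppose that these outputs then equal $v_{j-1}$. By Proposition \ref{prop:step}, the first block gives $x_A=v_{j-1}/2$ and $z_A=(K-1)v_{j-1}/2$. In the second block, the mean of $x+z$ over $\{A,B\}$ is therefore $Kv_{j-1}/4$. Its projection onto $C_B$ is $v_j$, which lies in $C_A$ because $\langle v_{j-1},v_j\rangle=\frac12\|v_{j-1}\|^2$. So \eqref{eq:kkt} holds with $\xi=v_j$ and $z_A^+=0$. The primal result of a step is unique, so $x_B=v_j$.

The very next step is the first block of level $j+1$. By induction, the output of level $D$ takes the value $v_D$ in sweep $\lceil D/2\rceil$. Finally,
\[
(K/8)^{D/2}\geq(2K^{1-2\epsilon})^{D/2}\geq(2K^D)^{1/2-\epsilon}\geq|V|^{1/2-\epsilon}.\qedhere
\]
\end{proof}

\end{document}
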